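\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{De la Pe\~{n}a Type Inequalities with the Missing Factor for Point Processes with Balanced, Unbounded Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Ulyanov and Wang proved that a compensated point process integral $M$ with $\Delta M\ge -1$ reaches the level $x$, while its quadratic variation is at most $v^2$, with probability at most $(1+x/v^2)^{v^2}e^{-x}$. We replace $\Delta M\ge -1$ by a balance condition, which asks only that certain weighted means of the jumps, taken under the compensator, be at least $-1$. The jumps may be unbounded in both directions and have infinite variance. The condition also covers conditionally symmetric and heavy-on-left martingales. Under it we prove the same bound multiplied by $\min\{1,4(v/x+1/v)\}$. An integral form of our bound is optimal up to an absolute constant if $v^2$ is an integer, or if $v\ge1$ and $x\le v^2$. For compound Poisson martingales with jumps at most $1$, balance is necessary and sufficient for the original inequality. We give an application to the block counting process of a $\Lambda$-coalescent.
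\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $S=(S_n)_{n\ge0}$ be a martingale with $S_0=0$ and differences $\xi_n$, and write $[S]_n=\sum_{i\le n}\xi_i^2$. Freedman's inequality \cite{f} bounds $S_n$ on the event that the sum of the conditional variances is small. De la Pe\~{n}a showed that, under symmetry, the observed quantity $[S]_n$ can be used instead. Bercu and Touati later weakened the symmetry.

\begin{theorem}[De la Pe\~{n}a \cite{d}, Bercu and Touati \cite{bt}]\label{old1}
Let $S$ be locally square integrable. Suppose that it is conditionally symmetric or, more generally, heavy on left, that is,
$\EE[\sign(\xi_n)(|\xi_n|\wedge r)\mid\mathcal F_{n-1}]\le0$ for all $n\ge1$ and $r>0$. Then, for $x,v>0$,
$$\PP(S_n\ge x,\ [S]_n\le v^2)\le e^{-x^2/(2v^2)}.$$
\end{theorem}

A second line of results assumes a lower bound on the differences. For $x\ge0$ and $y>0$ put
$$H(x,y)=\Big(1+\frac xy\Big)^ye^{-x},\qquad H(x,0)=e^{-x}.$$

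\begin{theorem}[Fan, Grama and Liu {\cite[Corollary 2.3]{fgl}}]\label{old2}
If $S$ is a supermartingale with $S_0=0$ and $\xi_n\ge-1$, then, for $x,v>0$,
$$\PP(S_n\ge x,\ [S]_n\le v^2\text{ for some }n)\le H(x,v^2).$$
\end{theorem}

We turn to continuous time, on a stochastic basis satisfying the usual conditions, and use the notation of \cite{js}. Let $\mu$ be a multivariate point process with compensator $\nu$, and let $W\in G_{loc}(\mu)$. The integral $M=W*(\mu-\nu)$ is a purely discontinuous local martingale, with quadratic variation $[M]_t=\sum_{s\le t}(\Delta M_s)^2$. We study
$$P_M(x,v)=\PP\big(M_t\ge x,\ [M]_t\le v^2\text{ for some }t>0\big).$$

\begin{theorem}[Liu, Ulyanov and Wang {\cite[Theorem 2.1]{luw}}]\label{old3}
If $M=W*(\mu-\nu)$ and $\Delta M\ge-1$, then $P_M(x,v)\le H(x,v^2)$ for all $x,v>0$.
\end{theorem}

Some assumption on the negative jumps is needed. If $N$ is a standard Poisson process, then $t-KN_{t/K}$ reaches $x$ before its first jump with probability $e^{-x/K}$, which tends to $1$ as $K\to\infty$.

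Unbounded jumps are usually handled by adding a predictable quantity to the event. This is a conditional variance in \cite{dv,fgl2} and a sum of conditional third moments in \cite[Corollary 2.2]{fgl}. Ramdas and Martinez-Taboada \cite{rm} assume a known bound on a moment of order greater than two. One may also assume outright that suitable exponentials of $(M,[M])$ are supermartingales; see \cite[Theorem 2.1]{fgl}, \cite{hrms} and \cite[Theorem 2.2]{luw}. That approach gives Chernoff bounds. Such bounds typically omit a polynomial factor, known as the missing factor, which Talagrand \cite{t}, Bentkus \cite{b} and Pinelis \cite{pi} restored in inequalities of Hoeffding type.

This paper removes the lower bound on the jumps from Theorem \ref{old3} without changing the event, and restores the missing factor at the same time. The proof works for any c\`adl\`ag local supermartingale $M$ with $M_0=0$, where $[M]$ now includes $\langle M^c\rangle$. By \cite[II.2.9 and II.2.29]{js}, there is a predictable increasing process $A$ such that $d\langle M^c\rangle_t=\sigma_t^2dA_t$ and the jump measure of $M$ has compensator $F_t(dz)dA_t$. Moreover, $\int(z^2\wedge|z|)F_t(dz)<\infty$ almost everywhere. Here and below this phrase refers to the measure $\PP(d\omega)dA_t(\omega)$.

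For $r\ge1$ define the even weight
\begin{equation}\label{wr}
w_r(z)=\begin{cases}z^2,&|z|\le r,\\[1mm]
r(3r-2)-\dfrac{2r(r-1)^2}{|z|-1},&|z|>r.\end{cases}
\end{equation}
It is a truncated square, lying between $z^2\wedge r^2$ and $3(z^2\wedge r^2)$. It is chosen so that $(a-1)w_r(a)$, $a\ge1$, is the cubic $a^2(a-1)$ continued beyond $r$ by its tangent line.

\begin{definition}
We call $M$ balanced if, almost everywhere,
\begin{equation}\label{bal}
\sigma_t^2+\int(1+z)\,w_r(z)\,F_t(dz)\ge0\qquad\text{for all }r\ge1 .
\end{equation}
\end{definition}

Thus $1+\Delta M\ge0$ is required only on average, and no moment beyond the first is involved. In discrete time, $\sigma=0$ and $F_n$ is the conditional law of $\xi_n$ with the atom at $0$ removed. For $M=W*(\mu-\nu)$, put $a_t=\nu(\{t\}\times\R)$, $\hat W_t=\int W(t,z)\nu(\{t\}\times dz)$ and $g_r(z)=(1+z)w_r(z)$. Then \eqref{bal} says that
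$$g_r(W-\hat W)*\nu_t+\sum_{s\le t}(1-a_s)\,g_r(-\hat W_s)$$
is nondecreasing in $t$ for each $r\ge1$. Quasi-left continuity is not assumed.

The hypothesis of each of Theorems \ref{old1}--\ref{old3} implies balance. We prove that every balanced $M$ satisfies
$$P_M(x,v)\le\min\Big\{1,\ 4\Big(\frac vx+\frac1v\Big)\Big\}H(x,v^2).$$
The new factor tends to $0$ when $v$ and $x/v$ tend to infinity, so this improves Theorems \ref{old2} and \ref{old3} even under their own hypotheses.

The proof follows Burkholder's method of special functions \cite{bu}. Our basic pointwise estimate is in the spirit of the inequality $e^{z-z^2/2}\le1+z+(z^-)^3/3$, which underlies \cite[Corollary 2.2]{fgl}. A Gaussian tail function of the current value and the unspent quadratic variation is used in \cite{rm}, together with an additive error term. We use a tail function of gamma type, for which no error term is needed.

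Section 2 contains the inequality, sufficient conditions for balance, a Gaussian version and two optimality statements. Section 3 treats $\Lambda$-coalescents.

\section{The main results and their proofs}

Put $V(x,y)=H(x,y)/\sqrt{y+1}$ for $x,y\ge0$, and $V=0$ elsewhere in $\R^2$. Let
$$Q(x,y)=\int_x^\infty V(s,y)\,ds .$$

\begin{theorem}\label{main}
Let $M$ be a balanced local supermartingale with $M_0=0$, for instance a balanced integral $W*(\mu-\nu)$. Then, for all $x,v>0$,
\begin{align*}
P_M(x,v)&\le\min\big\{H(x,v^2),\,4Q(x,v^2)\big\}\\
&\le\min\Big\{1,\ 4\Big(\frac vx+\frac1v\Big)\Big\}\Big(\frac{v^2+x}{v^2}\Big)^{v^2}e^{-x}.
\end{align*}
\end{theorem}

The proof needs three lemmas. For $0<\lambda<1$ write
$$\psi=\psi(\lambda)=-\lambda-\log(1-\lambda)=\sum_{j\ge2}\frac{\lambda^j}{j}.$$
For $x>0$ and $y\ge0$ we have
\begin{equation}\label{inf}
H(x,y)=\inf_{0<\lambda<1}e^{-\lambda x+\psi(\lambda)y},
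\end{equation}
and for $y>0$ the infimum is attained at $\lambda=x/(x+y)$. Comparing power series gives $\psi\ge\lambda^2/(2-\lambda)$. Hence
\begin{equation}\label{far}
e^{\lambda z-\psi z^2}=(1-\lambda)e^{(1+z)(\lambda-(z-1)\psi)}\le1-\lambda\qquad(z\ge2/\lambda).
\end{equation}
For $\eta\ge0$ define
$$G(z)=e^{\lambda z-\psi z^2+\eta z^2(1+z)},\qquad
G^*_{\lambda,\eta}(z)=\begin{cases}G(z),&z<2/\lambda,\\1-\lambda,&z\ge2/\lambda.\end{cases}$$

\begin{lemma}\label{L1}
Let $0<\lambda<1$ and $0\le\eta\le\lambda^3/12$. There is a finite measure $m$ on $[1,\infty)$ such that $w=\int w_r\,m(dr)$ is bounded and
\begin{equation}\label{key}
G^*_{\lambda,\eta}(z)\le1+\lambda z-(1+z)w(z)\qquad\text{for all }z\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=\psi-\eta$, so that $\log G(z)=\lambda z-\theta z^2+\eta z^3$. Note that $G(-1)=1-\lambda$. Let
$$k=\lambda-G'(-1)=\lambda-(1-\lambda)(\lambda+2\psi+\eta)=\sum_{j\ge3}\frac{2\lambda^j}{j(j-1)}-(1-\lambda)\eta .$$
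Since $\theta\ge\lambda^2/2-\eta$ and $k\ge\lambda^3/3-\eta$, both numbers are positive and
\begin{equation}\label{par}
\theta\ge5\eta,\qquad k\ge3\eta .
\end{equation}

\emph{Step 1: a cubic majorant on $(-\infty,0]$.}
Let $P(z)=1+\lambda z-kz^2(1+z)$ and $\Theta=P/G$. The functions $P$ and $G$ agree to first order at $0$ and at $-1$. So $\Theta(0)=\Theta(-1)=1$, and the polynomial
$$G\Theta'=P'-(\lambda-2\theta z+3\eta z^2)P$$
is divisible by $z(1+z)$. Its coefficients of $z^5$, $z^4$ and $z^3$ are $3\eta k$, $(3\eta-2\theta)k$ and $\lambda k-2\theta k-3\eta\lambda$. Therefore
\begin{equation}\label{der}
G\Theta'=z(1+z)R(z),\qquad R(z)=R(0)+\lambda(k-3\eta)z-2\theta kz^2+3\eta kz^3 .
\end{equation}
By \eqref{par}, $R$ is strictly increasing on $(-\infty,0]$. By Rolle's theorem it vanishes at some $z_0\in(-1,0)$. Hence $R(0)>0$, and $\Theta$ decreases on $(-\infty,-1]$, increases on $[-1,z_0]$ and decreases on $[z_0,0]$. It follows that $G\le P$ on $(-\infty,0]$.

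\emph{Step 2: the measure $m$.}
For $a\ge1$ put
$$f(a)=G(-a)-1+\lambda a,\qquad \varrho(a)=\frac{f''(a)}{6a-2}.$$
Then $f(1)=0$ and $f'(1)=k$. Step 1 gives $f(a)\le ka^2(a-1)$, so $\varrho(1)\le k$. Clearly $\varrho(\infty)=0$. We claim that $\varrho$ is nonincreasing.

Write $t=a-1/3>0$. Then $-\frac{d}{da}\log G(-a)=p(t):=p_0+p_1t+p_2t^2$, where
$$p_0=\lambda+\frac{2\psi-\eta}3,\qquad p_1=2\psi,\qquad p_2=3\eta .$$
These numbers satisfy
\begin{equation}\label{pp}
p_0p_1\ge4p_2,\qquad p_0^2\ge p_1 .
\end{equation}
The first inequality holds because $p_0p_1\ge\lambda^3\ge12\eta$. For the second, note that $p_0\ge\sum_{j\ge1}\alpha_j\lambda^j$, where $\alpha_1=1$, $\alpha_3=7/36$, and $\alpha_j=2/(3j)$ for all other $j$. In the square of this series, the coefficients of $\lambda^2,\dots,\lambda^5$ are $1$, $2/3$, $1/2$ and $25/54$, and that of $\lambda^6$ is at least $17/45$. For $j\ge7$ the coefficient of $\lambda^j$ is at least $2(\alpha_1+\alpha_2+\alpha_3)\frac2{3j}=\frac{55}{27j}$. In every case it is at least $2/j$, which is the coefficient of $\lambda^j$ in $p_1$. This proves \eqref{pp}.

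Now $f''(a)=q(t)G(-a)$, where
$$q=p^2-p'=(p_0^2-p_1)+2(p_0p_1-p_2)t+(p_1^2+2p_0p_2)t^2+2p_1p_2t^3+p_2^2t^4$$
has nonnegative coefficients. Moreover,
$$-\varrho'(a)=\frac{G(-a)}{6t^2}\,\big(q-tq'+tpq\big).$$
In the last bracket, negative terms occur only in degrees $2$, $3$ and $4$. The coefficient of $t^2$ equals $2p_1(p_0^2-p_1)+p_0(p_0p_1-4p_2)$. Those of $t^3$ and $t^4$ are at least $p_1(p_0p_1-4p_2)$ and $p_2(2p_0p_1-3p_2)$. All three are nonnegative by \eqref{pp}, and the claim follows.

Define $m(dr)=(k-\varrho(1))\varepsilon_1(dr)-\varrho'(r)\,dr$, where $\varepsilon_1$ is the unit mass at $1$. Its total mass is $k$, so $w(z)=kz^2$ for $|z|\le1$. On $[1,\infty)$, the function $(a-1)w_r(a)$ starts with value $0$ and slope $1$, and has second derivative $(6a-2)1_{\{a<r\}}$. Since $m((a,\infty))=\varrho(a)$, we get $(a-1)w(a)=f(a)$. Thus \eqref{key} is an equality for $z\le-1$. As $G$ increases on $(-\infty,0]$, we also have
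\begin{equation}\label{wa}
w(a)=\lambda-\frac{1-\lambda-G(-a)}{a-1}\le\lambda\qquad(a>1).
\end{equation}
So $w$ is bounded, and \eqref{key} holds for $z\ge2/\lambda$.

\emph{Step 3: the range $1<z<2/\lambda$.}
Write $a=z$. By \eqref{wa}, inequality \eqref{key} is equivalent to
$$(a-1)G(a)+(a+1)G(-a)\le2a(1-\lambda).$$
Since $1-\lambda=e^{-\lambda-\psi}$, this is in turn equivalent to
\begin{equation}\label{two}
L(\lambda+\eta a^2)\le(a^2-1)\psi(\lambda),\quad\text{where }L(u)=u+\log\Big(\cosh au-\frac{\sinh au}a\Big).
\end{equation}
We have $L(0)=0$ and $L'=(a^2-1)\chi/(1-\chi)$, with $\chi(u)=a^{-1}\tanh au$. In particular $L$ increases on $[0,\infty)$.

For $0\le t\le\lambda$ put $u(t)=t+a^2t^3/12$ and $s=at<2$. Since $s+s^3/12\le2\operatorname{artanh}(s/2)$,
$$\chi(u(t))=\frac{\tanh(s+s^3/12)}{a}\le\frac{t}{1+s^2/4}=\frac t{u'(t)}\le t .$$
Hence $\frac d{dt}L(u(t))\le(a^2-1)\frac{t}{1-t}=(a^2-1)\psi'(t)$. Integrating over $[0,\lambda]$ and using $\lambda+\eta a^2\le u(\lambda)$ gives \eqref{two}.

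\emph{Step 4: the range $|z|\le1$.}
Here \eqref{key} reads $\Theta\ge1$, and Step 1 covers $[-1,0]$. Letting $a\downarrow1$ in Step 3 gives $\Theta(1)\ge1$. On $[0,1]$ we have $R''=k(18\eta z-4\theta)\le0$ by \eqref{par}, and $R(0)>0$. So $R$ changes sign at most once there, from positive to negative. By \eqref{der}, the minimum of $\Theta$ on $[0,1]$ is attained at an endpoint, and is therefore $1$.
\end{proof}

The case $\eta=0$ will give the bound $H$. The next lemma shows that the extra room $\eta>0$ pays for the factor $(y+1)^{-1/2}$ in $V$. Consider the open set
$$\mathcal D=\{(x,y):\ x,y>0,\ x^2y>12(x+y)^2\}.$$
On its closure $\overline{\mathcal D}$ we have $y\ge12$ and $x\ge\sqrt{12y}$. If $(x,y)\in\overline{\mathcal D}$, then $(x+s,y)\in\overline{\mathcal D}$ for all $s\ge0$.

\begin{lemma}\label{L2}
Let $(x,y)\in\overline{\mathcal D}$, $\lambda=x/(x+y)$ and $\eta=\lambda/y$. Then $\eta\le\lambda^3/12$, and
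$$V(x-z,y-z^2)\le V(x,y)\,G^*_{\lambda,\eta}(z)\qquad\text{for all }z\in\R.$$
\end{lemma}

\begin{proof}
The first claim is the inequality $\lambda^2y\ge12$. For the second we may assume that $z\ne0$ and $b:=y-z^2\ge0$. Then $x-z>0$. Put $n=\lambda z(1+z)-z$, so that $b+n=(1-\lambda)(b+x-z)>0$. The function
$$\beta(u)=\int_0^u\frac{t\,dt}{b+t}=u-b\log\Big(1+\frac ub\Big),\qquad u>-b,$$
is convex; for $b=0$ it is read as $\beta(u)=u$. Direct substitution gives
$$\log H(x-z,b)=-\lambda(x-z)+\psi b-\beta(n).$$
Since $\log H(x,y)=-\lambda x+\psi y$, we obtain
$$\frac{V(x-z,b)}{V(x,y)}=e^{\lambda z-\psi z^2+\delta},\qquad\delta=\frac12\log\frac{y+1}{b+1}-\beta(n).$$
We have $\log u\le(u-1)/\sqrt u$ for $u\ge1$, and $(y+1)(b+1)\ge(b+z^2)(b+1)\ge(b+|z|)^2$. Therefore
$$\frac12\log\frac{y+1}{b+1}\le\frac{z^2}{2(b+|z|)}\le\beta(|z|),$$
and so $\delta\le\beta(|z|)-\beta(n)$.

If $z<0$, then $n-|z|=\lambda z(1+z)$, and convexity gives
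$$\delta\le-\lambda z(1+z)\beta'(|z|)=\frac{\lambda z^2(1+z)}{b+|z|}
=\eta z^2(1+z)+\frac{\eta z^3(1+z)^2}{b+|z|}\le\eta z^2(1+z).$$

If $z>0$, put $s=\lambda(1+z)$, so that $n=(s-1)z$. When $s\ge2$ we have $n\ge z$, and hence $\delta\le0$. When $s<2$ we have $z^2/y\le s^2/12\le s/2$, so $b\ge(1-s/2)y>0$. Using $\beta(n)\ge\beta(|n|)$ and $|n|<z$, we get
$$\delta\le\frac{z^2-n^2}{2b}=\frac{z^2s(1-s/2)}{b}\le\frac{z^2s}y=\eta z^2(1+z).$$

Thus $\delta\le\eta z^2(1+z)$ in all cases, and $\delta\le0$ for $z\ge2/\lambda$. Together with \eqref{far}, this proves the lemma.
\end{proof}

\begin{lemma}\label{L3}
Let $x>0$ and $y\ge0$. Then $Q(x,y)\le\frac{x+y}{x}V(x,y)$. If $(x,y)\notin\mathcal D$, then $H(x,y)\le4Q(x,y)$.
\end{lemma}

\begin{proof}
The ratio
$$J(x,y)=\frac{Q(x,y)}{V(x,y)}=\int_0^\infty\Big(1+\frac t{x+y}\Big)^ye^{-t}\,dt$$
is nonincreasing in $x$ and lies between $1$ and $(x+y)/x$. It remains to show that $4J\ge\sqrt{y+1}$ outside $\mathcal D$. This is clear for $y\le12$.

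For $y>12$ it suffices, by monotonicity, to take the $x$ for which $\lambda=x/(x+y)$ satisfies $\lambda^2y=12$. The bound $\log(1+u)\ge u-u^2/2$ and Jensen's inequality for the exponential law with rate $\lambda$ give
$$J\ge\int_0^\infty e^{-\lambda t-t^2/(2y)}dt\ge\frac{e^{-1/(\lambda^2y)}}\lambda=e^{-1/12}\sqrt{\frac y{12}}\ge e^{-1/12}\sqrt{\frac{y+1}{13}} .$$
Finally, $\sqrt{13}\,e^{1/12}<4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For a function $U$ on $\R^2$ that is $C^2$ near $(x,y)$, put
\begin{align*}
\mathcal L_tU(x,y)={}&\sigma_t^2\big(\tfrac12U_{xx}-U_y\big)(x,y)\\
&+\int\big[U(x-z,y-z^2)-U(x,y)+zU_x(x,y)\big]F_t(dz).
\end{align*}
Fix $(\omega,t)$ at which \eqref{bal} holds and $\int(z^2\wedge|z|)F_t(dz)<\infty$. Suppose that $U\ge0$, that $U(x,y)>0$, and that
$$\phi(z):=\frac{U(x-z,y-z^2)}{U(x,y)}\le G^*_{\lambda,\eta}(z)\qquad(z\in\R)$$
for some $\lambda,\eta$ as in Lemma \ref{L1}. Let $k$ be the total mass of $m$. Since $\phi(0)=1$, inequality \eqref{key} gives $\phi'(0)=\lambda$ and $\phi''(0)\le-2k$. By \eqref{key}, Fubini's theorem and \eqref{bal},
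\begin{align*}
\frac{\mathcal L_tU(x,y)}{U(x,y)}&=\frac{\sigma_t^2}2\phi''(0)+\int(\phi(z)-1-\lambda z)F_t(dz)\\
&\le-\int\Big(\sigma_t^2+\int(1+z)w_r(z)F_t(dz)\Big)m(dr)\le0 .
\end{align*}

By \eqref{far}, this argument applies with $\eta=0$ to $U_\lambda(x,y)=e^{-\lambda x+\psi(\lambda)y}$ at every point. By Lemma \ref{L2}, it applies to $V$ on $\overline{\mathcal D}$. For fixed $(x,y)\in\overline{\mathcal D}$, the derivatives of $V$ of order at most two at $(x+s,y)$ are $O(e^{-s/2})$, and the integrand in $\mathcal L_tV(x+s,y)$ is $O(e^{-s/2}(z^2\wedge|z|))$. We may therefore integrate over $s\ge0$. This gives
\begin{equation}\label{gen}
\mathcal L_tU_\lambda\le0\ \text{ on }\R^2,\qquad\mathcal L_tQ\le0\ \text{ on }\overline{\mathcal D}.
\end{equation}

Now fix $x,v>0$, and let $X=x-M$ and $Y=v^2-[M]$. For $U=U_\lambda$, It\^o's formula and compensation of the jumps show that
\begin{equation}\label{ito}
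U(X_t,Y_t)+\int_0^tU_x(X_{s-},Y_{s-})\,dM_s-\int_0^t\mathcal L_sU(X_{s-},Y_{s-})\,dA_s
\end{equation}
is a local martingale. The compensation is legitimate because the jump integrand is dominated by a locally bounded multiple of $z^2\wedge|z|$. Since $U_x\le0$ and $M$ is a local supermartingale, \eqref{gen} shows that $U_\lambda(X,Y)$ is a local supermartingale. It is nonnegative, so it is a supermartingale.

Let $B=\{X_t\le0\le Y_t\text{ for some }t>0\}$. On $B$ the process $U_\lambda(X,Y)$ reaches $[1,\infty)$. The maximal inequality for nonnegative supermartingales and \eqref{inf} give $P_M(x,v)=\PP(B)\le H(x,v^2)$.

We next prove that $\PP(B)\le4Q(x,v^2)$. By Lemma \ref{L3} we may assume that $(x,v^2)\in\mathcal D$. Let
$$\tau=\inf\{t:(X_t,Y_t)\notin\mathcal D\}.$$
Choose $\widetilde Q\in C^2(\R^2)$ equal to $Q$ on $[1,\infty)^2$, and apply It\^o's formula to $\widetilde Q(X,Y)$ stopped at $\tau$. Up to time $\tau$ the left limits of $(X,Y)$ lie in $\overline{\mathcal D}\subset[12,\infty)^2$. So replacing $\widetilde Q$ by $Q$ changes both sides of the formula by the same amount, which comes from the jump at $\tau$. The function $Q$ is bounded on $\{y\le v^2\}$, so we can compensate the jumps as before. Thus \eqref{ito} with $U=Q$, stopped at $\tau$, is a local martingale. By \eqref{gen} and $Q_x\le0$, the stopped process $Q(X,Y)$ is a nonnegative supermartingale, and
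\begin{equation}\label{os}
\EE\big[Q(X_\tau,Y_\tau)1_{\{\tau<\infty\}}\big]\le Q(x,v^2).
\end{equation}

A time $t$ with $X_t\le0\le Y_t$ cannot precede $\tau$, and $Y$ is nonincreasing. Hence $B\subset B'=\{\tau<\infty,\ Y_\tau\ge0\}$. On $B'$ we have $\Delta M_\tau\le\sqrt{Y_{\tau-}}<X_{\tau-}$, so $X_\tau>0$. Also $(X_\tau,Y_\tau)\notin\mathcal D$, because $\mathcal D$ is open. Apply the maximal inequality conditionally on $\mathcal F_\tau$ to $U_\lambda(X,Y)$, for each rational $\lambda\in(0,1)$. By \eqref{inf} and Lemma \ref{L3},
$$\PP(B\mid\mathcal F_\tau)\le H(X_\tau,Y_\tau)\le4Q(X_\tau,Y_\tau)\qquad\text{on }B'.$$
Together with \eqref{os}, this gives $\PP(B)\le4Q(x,v^2)$.

The second inequality of the theorem follows from Lemma \ref{L3}, since
$\frac{x+v^2}{x\sqrt{v^2+1}}\le\frac1v+\frac vx$.
\end{proof}

We now list conditions that are easier to check than \eqref{bal}.

\begin{proposition}\label{suff}
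At almost every $(\omega,t)$, each of the following conditions implies \eqref{bal}.
\begin{enumerate}
\item[(a)] $F_t((-\infty,-1))=0$.
\item[(b)] $\int\sign(z)(|z|-r)^+F_t(dz)\ge0$ for all $r\ge1$.
\item[(c)] $\sigma_t^2+\int(1+z)(z^2\wedge r^2)F_t(dz)\ge0$ for all $r\ge1$.
\item[(d)] $\int(z^-)^3F_t(dz)<\infty$ and $\sigma_t^2+\int(1+z)(z\wedge1)^2F_t(dz)\ge0$.
\end{enumerate}
Condition (d) holds in particular if $\int(z^-)^3F_t(dz)\le\int(z^-)^2F_t(dz)<\infty$.
\end{proposition}

\begin{proof}
Under (a), the integrand in \eqref{bal} is nonnegative.

For (b), the function $f_r(a)=(a-1)^+w_r(a)$ is convex on $[0,\infty)$, vanishes on $[0,1]$ and has bounded slope. So it is a mixture, with finite total mass, of the functions $(a-s)^+$, $s\ge1$. It remains to note that $(1+z)w_r(z)\ge\sign(z)f_r(|z|)$.

For (c), the function $u\mapsto w_r(\sqrt u)$ is concave, nondecreasing and bounded, and equals $u$ on $[0,1]$. So $w_r(z)$ is the average of $z^2\wedge s^2$ with respect to a probability measure on $s\ge1$.

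Finally, (d) implies (c), because $(1+z)(z^2\wedge r^2)\ge(1+z)(z\wedge1)^2$ for all $z$ and all $r\ge1$.
\end{proof}

\begin{remark}
Condition (a) is the hypothesis of Theorems \ref{old2} and \ref{old3}. Since \eqref{bal} is linear in $F_t$, one may add to such a kernel any symmetric kernel, even one with infinite variance. One may also add negative jumps $-Z$, at an arbitrary predictable rate, provided that $\EE Z^3\le\EE Z^2<\infty$. An example is $\PP(Z>t)=(1+t)^{-6}$.
\end{remark}

Scaling Theorem \ref{main} gives a version of Theorem \ref{old1} in continuous time, with the missing factor.

\begin{theorem}\label{gauss}
Let $M$ be a local supermartingale with $M_0=0$, and let $x,v>0$. If $M/c$ is balanced for some $c>0$, then
\begin{equation}\label{scaled}
P_M(x,v)\le\min\Big\{1,\ 4\Big(\frac vx+\frac cv\Big)\Big\}\Big(1+\frac{cx}{v^2}\Big)^{v^2/c^2}e^{-x/c}.
\end{equation}
If, almost everywhere, $\int\sign(z)(|z|-r)^+F_t(dz)\ge0$ for all $r>0$, then
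\begin{equation}\label{gb}
P_M(x,v)\le\min\Big\{1,\frac{4v}x\Big\}e^{-x^2/(2v^2)}.
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{scaled} is Theorem \ref{main} applied to $M/c$. Under the second hypothesis, $M/c$ satisfies Proposition \ref{suff}(b) for every $c>0$. Let $c\downarrow0$ in \eqref{scaled}.
\end{proof}

\begin{remark}
We have $\sign(z)(|z|-r)^+=z-\sign(z)(|z|\wedge r)$. So, for a martingale in discrete time, the hypothesis of \eqref{gb} says exactly that it is heavy on left. In the conditionally symmetric case, a factor of order $v/x$ is to be expected from the normal domination results of \cite{pi}, and we claim no novelty for that case.
\end{remark}

The last result of this section shows to what extent the bound and the hypothesis of Theorem \ref{main} are optimal.

\begin{theorem}\label{opt}
{\rm(1)} Let $N$ be a standard Poisson process and $M_t=t-N_t$. Then $M$ is balanced. If $v^2$ is a positive integer, then $P_M(x,v)\ge Q(x,v^2)/\sqrt{2\pi}$ for all $x>0$. If $v\ge1$ and $0<x\le v^2$, then $P_M(x,v)\ge Q(x,v^2)/(5\sqrt{2\pi})$.

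{\rm(2)} Let $M$ be a compensated compound Poisson process whose L\'evy measure $F$ is carried by $(-\infty,1]$ and satisfies $\int|z|F(dz)<\infty$. The following are equivalent:
\begin{enumerate}
\item[(i)] $M$ is balanced;
\item[(ii)] there is $K<\infty$ such that $P_M(x,v)\le KH(x,v^2)$ for all $x,v>0$;
\item[(iii)] $\int|z|^3F(dz)<\infty$ and $\int(z^2+z^3)F(dz)\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Balance follows from Proposition \ref{suff}(a). Let $n=\lfloor v^2\rfloor\ge1$. If $N_{x+n}\le n$, then $M_{x+n}\ge x$ and $[M]_{x+n}\le v^2$. Stirling's formula gives $n!\le\sqrt{2\pi(n+1)}\,n^ne^{-n}$. Hence
$$P_M(x,v)\ge\PP(N_{x+n}\le n)=\frac{n^ne^{-n}}{n!}\int_x^\infty H(s,n)\,ds\ge\frac{Q(x,n)}{\sqrt{2\pi}} .$$
This settles the integer case. In general, $H(s,v^2)\le(1+s/n)H(s,n)$, and integration by parts gives
$$\int_x^\infty\Big(1+\frac sn\Big)H(s,n)\,ds=\Big(1+\frac xn\Big)H(x,n)+\Big(1+\frac1n\Big)\int_x^\infty H(s,n)\,ds .$$
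Since $H(x,n)\le\int_x^\infty H(s,n)\,ds$, we get $Q(x,v^2)\le(2+\frac{x+1}n)Q(x,n)$. For $x\le v^2$ this factor is at most $5$.

(2) Theorem \ref{main} shows that (i) implies (ii) with $K=1$. Proposition \ref{suff}(d) shows that (iii) implies (i).

Assume (ii). Fix $\lambda\in(0,1)$ and $\gamma>\psi(\lambda)$, and choose $\lambda'\in(\lambda,1)$ with $\psi(\lambda')<\gamma$. By \eqref{inf},
$$\PP(M_t\ge i,\ [M]_t\le j)\le Ke^{-\lambda'i+\psi(\lambda')j}\qquad(i,j\ge1).$$
Splitting according to the events $\{i\le M_t<i+1,\ j-1\le[M]_t<j\}$, we obtain
$$\EE e^{\lambda M_t-\gamma[M]_t}\le e^\lambda+K\sum_{i,j\ge1}e^{\lambda(i+1)-\gamma(j-1)}e^{-\lambda'i+\psi(\lambda')j}.$$
The right side is finite and does not depend on $t$. The left side equals $\exp\{t\int(e^{\lambda z-\gamma z^2}-1-\lambda z)F(dz)\}$, so this integral is nonpositive. Letting $\gamma\downarrow\psi(\lambda)$ yields
$$\int d_\lambda(z)F(dz)\le0,\qquad\text{where } d_\lambda(z)=\lambda^{-3}\big(e^{\lambda z-\psi(\lambda)z^2}-1-\lambda z\big).$$
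As $\lambda\downarrow0$, Taylor's formula gives $d_\lambda(z)\to-(z^2+z^3)/3$ for every $z$, uniformly on $[-1,1]$. Moreover, $d_\lambda\ge0$ on $(-\infty,-1]$, because $f(a)=(a-1)w(a)\ge0$ in the proof of Lemma \ref{L1} with $\eta=0$. Fatou's lemma gives $\int-(z^2+z^3)F(dz)\le0$. Since $F$ is finite, this implies (iii).
\end{proof}

\begin{remark}
We do not claim that the constant $4$ is best possible, that the order $Q(x,v^2)$ is attained outside the ranges in part (1), or that balance is necessary when jumps larger than $1$ occur.
\end{remark}

\section{Application}

We revisit the example of \cite[Section 3]{luw}. Let $\Lambda$ be a probability measure on $[0,1]$ with mean $\kappa=\int_0^1p\,\Lambda(dp)$. Let $N_t$ be the number of blocks at time $t$ in the $\Lambda$-coalescent of Pitman \cite{p} and Sagitov \cite{s}. Assume that $N_t<\infty$ for $t>0$. When $b$ blocks are present, a merger of $k$ blocks occurs at the total rate
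$$\gamma_{b,k}=\binom bk\int_0^1p^{k-2}(1-p)^{b-k}\Lambda(dp),\qquad2\le k\le b,$$
and lowers $N$ by $k-1$.

Let $\mu(ds,dk)$ record the times and sizes of the mergers. Its compensator is $\nu(ds,\{k\})=\gamma_{N_{s-},k}\,ds$. Let $h\ge0$ be a predictable process for which
$$M_t=\int_0^t\!\!\int h_s\,(k-1)\,(\mu-\nu)(ds,dk)$$
is a locally square integrable martingale. The martingale of Limic and Talarczyk \cite{lt}, which is the one considered in \cite{luw}, is obtained when $1/h$ is the speed of coming down from infinity.

The first inequality of \cite[Theorem 3.1]{luw} bounds the upper tail of that martingale by $H(x,v^2)$. We obtain a Gaussian bound with the missing factor, and also a bound for the lower tail.

\begin{theorem}
For all $x,v,c>0$,
$$\PP\big(M_t\ge x,\ [M]_t\le v^2\text{ for some }t>0\big)\le\min\Big\{1,\frac{4v}x\Big\}e^{-x^2/(2v^2)}$$
and
\begin{align*}
&\PP\Big(M_t\le-x,\ [M]_t\le v^2,\ \sup_{0<s\le t}h_s(1+2\kappa N_{s-})\le c\ \text{ for some }t>0\Big)\\
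&\qquad\le\min\Big\{1,\ 4\Big(\frac vx+\frac cv\Big)\Big\}\Big(1+\frac{cx}{v^2}\Big)^{v^2/c^2}e^{-x/c}.
\end{align*}
\end{theorem}

\begin{proof}
The jumps of $M$ are nonnegative, so the first bound is \eqref{gb}.

For the second, the binomial theorem gives, for $b\ge2$,
$$\sum_kk(k-1)\gamma_{b,k}=b(b-1),\qquad\sum_kk(k-1)(k-2)\gamma_{b,k}=\kappa\,b(b-1)(b-2).$$
For $k\ge2$ we have $(k-1)^3\le(k-1)^2+k(k-1)(k-2)$ and $k(k-1)\le2(k-1)^2$. Therefore
\begin{equation}\label{co}
\sum_k(k-1)^3\gamma_{b,k}\le(1+2\kappa b)\sum_k(k-1)^2\gamma_{b,k}.
\end{equation}
Define $M'$ in the same way as $M$, with $h_s$ replaced by $h_s1_{\{h_s(1+2\kappa N_{s-})\le c\}}$. By \eqref{co} and Proposition \ref{suff}(d), the martingale $-M'/c$ is balanced. On the event in question, $M$ and $M'$ coincide on $[0,t]$. It remains to apply \eqref{scaled} to $-M'$.
\end{proof}

A hypothesis on the largest possible jump, as in Theorem \ref{old3}, would require $h_s(N_{s-}-1)\le c$. For the Beta$(2-\alpha,\alpha)$-coalescent with $1<\alpha<2$ we have $2\kappa=2-\alpha$. So, when there are many blocks, the scale $c$ in the lower tail bound can be taken smaller by a factor close to $2-\alpha$.

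\end{document}
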